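# Hereditary Quasi-Newton Formulae and their Dependence on Symmetry

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A quasi-Newton method applied to the $n$ real linear equations

$$f(x)=Ax-b=0,\qquad \det A\ne0, \tag{1.1}$$

learns about $A$ only through its steps $s_i$ and the resulting changes $y_i=As_i$ in the residual. It keeps an approximation $H_i$ to $A^{-1}$ and corrects it so that $H_{i+1}y_i=s_i$. If the correction also preserves the earlier equations, so that

$$H_{i+1}y_j=s_j,\qquad 1\le j\le i, \tag{1.2}$$

it is called hereditary. Then $n$ independent steps give $H_{n+1}=A^{-1}$, and one more solves (1.1).

Broyden [3] describes two ways of securing (1.2) without a line search. The generalised secant method (see also [1], [10]) works for every $A$, but must remember up to $n$ pairs $(s_j,y_j)$. His Algorithm 1, now known as the symmetric rank-one formula, is

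$$H_{i+1}=H_i+(s_i-H_iy_i)z_i^T,\qquad z_i=\frac{H_i^Ty_i-s_i}{y_i^TH_iy_i-s_i^Ty_i}. \tag{1.3}$$

This uses only the current pair. It is hereditary for arbitrary steps and arbitrary $H_1$, provided that $A$ is symmetric; see the proof of [3, Theorem 6].

We determine how far the hypothesis of symmetry can be weakened. We consider continuous formulae, of any rank, that use $H_i$ and the latest $m$ pairs and make no correction when $H_iy_i=s_i$. They are required to be hereditary, for arbitrary steps and arbitrary $H_1$, on a connected analytic family of matrices $A$, and to be capable of $n$ successive corrections. It is shown that such a family has at most

$$N(n,m)=n^2-\tfrac12(n-m)(n-m+1) \tag{1.4}$$

parameters, and that this number is attained for every $m$. Since $N(n,1)=n(n+1)/2$ and $N(n,n)=n^2$, Broyden's two methods are the two ends of a sharp scale.

Families near the bound are rigid. If $m\le n-2$ and the number of parameters is within $n-m-2$ of (1.4), an alternating form of degree $m+1$ vanishes on the graph of every matrix in the family, and this form generically dictates every correction after the $m$th. In particular, suppose that $n\ge3$, that $m=1$, that one rational formula is used at every step, and that there are more than $n(n-1)/2+2$ parameters. Then a linear change of the variables $(s,y)$ turns the condition on $A$ into symmetry and the formula into (1.3).

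The nearest earlier result known to us is that of Faber and Manteuffel [7], who characterise the matrices for which an optimal conjugate gradient method has a short recurrence. It concerns a given inner product and steps in a Krylov space, and does not cover methods that carry a full matrix $H_i$. The termination conditions of Kolda, O'Leary and Nazareth [13] and of Forsgren and Odland [8] restrict the formula, taking symmetry and exact line searches as given. Gay [9] obtains termination for general $A$ in $2n$ unit steps, without (1.2). Dereziński, Epperly and Meyer [6] bound the number of products needed with and without access to $A^T$, but do not restrict what is remembered. Earlier ideas used in the proofs and constructions are credited where they occur.

**2. Hereditary Formulae.** By a *class* we mean a connected real-analytic submanifold $\mathcal A$ of the nonsingular $n\times n$ matrices. Write $K=A^{-1}$, let $\mathcal K$ be the manifold of these inverses, and let $T_K$ be its tangent space at $K$. The *graph* of $A$ is the subspace of $\mathbb R^{2n}$ consisting of the pairs $v=(s,y)$ with $s=Ky$.

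Let $1\le m\le n$. An *$m$-pair formula* is a sequence of continuous matrix-valued functions $U_i$, each defined on some open set. The arguments of $U_i$ are $H_i$ and the pairs $v_j=(s_j,y_j)$ with $\max(1,i-m+1)\le j\le i$.

A *run* is specified by $K\in\mathcal K$, any matrix $H_1$, and any nonzero vectors $y_1,y_2,\dots$, with $s_i=Ky_i$. If $H_iy_i=s_i$, the step is *null* and $H_{i+1}=H_i$. Otherwise $H_{i+1}$ is the value of $U_i$, and the run stops if this is undefined. The convention on null steps is a real hypothesis: without it a formula could overwrite $H_1$ and use the matrix as a record of past steps.

The formula is *hereditary* on $\mathcal A$ if (1.2) holds throughout every run. A run is *complete* if it has $n$ steps, none of them null. We say that $\mathcal A$ *admits* the formula if the formula is hereditary on $\mathcal A$ and has at least one complete run. In a complete run (1.2) forces the $y_i$ to be independent, so that $H_{n+1}=K$. By continuity, the data $(K,H_1,y_1,\dots,y_n)$ of complete runs form an open set.

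We next measure what each step can reveal. Let $D_k$ be the greatest rank of the map

$$E\mapsto EY,\qquad E\in T_K, \tag{2.1}$$

over all $K\in\mathcal K$ and all $n\times k$ matrices $Y$. Put $D_0=0$ and $d_k=D_k-D_{k-1}$. These numbers are the Cartan characters of a generic tangent space [4]. Call $Y$ *regular* at $K$ if the rank is $D_k$. By analyticity the regular pairs $(K,Y)$ form an open dense set. If $Y$ and $[Y,w]$ are both regular, then

$$\dim\{Ew:E\in T_K,\ EY=0\}=d_{k+1}. \tag{2.2}$$

Omitting a column of a generic $Y$ can only enlarge this space. Hence

$$n\ge d_1\ge\dots\ge d_n\ge0,\qquad \dim\mathcal A=d_1+\dots+d_n. \tag{2.3}$$

If $Y$ is regular at $K$, the constant rank theorem shows that the matrices $K'\in\mathcal K$ near $K$ with $K'Y=KY$ form a connected analytic manifold. We call it the *fibre* of $Y$. Define

$$R(K,Y)=\operatorname{span}\{(K'-K)x:\ K'\text{ in the fibre},\ x\in\mathbb R^n\}. \tag{2.4}$$

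By analyticity this space is unchanged when the fibre is shrunk about $K$. It depends on $Y$ only through its column space, can only diminish when columns are added, and contains the space in (2.2).

Finally, call a complete run *general* if $y_1,\dots,y_n$ can be extended to a list $y_1,\dots,y_{2n}$ in which every selection of at most $n$ vectors is independent and regular at $K$. General runs are open and dense among complete runs.

**3. The Form of the Correction.** We begin with a lemma on linear sections. It is a local analytic version of the classical fact that a general hyperplane section of a nondegenerate variety is nondegenerate [12, Lecture 18]. The proof uses the differentiation argument associated with Terracini.

LEMMA. *Let $\mathcal Y$ be a connected analytic submanifold, of dimension at least $n+2$, of a finite-dimensional real vector space, and let $S$ be its linear span. Let $\Phi$ be a linear map into $\mathbb R^n$ that vanishes at a point of $\mathcal Y$. Then for each $u\in S\cap\ker\Phi$ there are linear maps $\Phi_\nu\to\Phi$ and vectors $u_\nu\to u$ such that*

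$$u_\nu\in\operatorname{span}(\mathcal Y\cap\ker\Phi_\nu).$$

*Proof.* Let $\Phi p_0=0$ with $p_0\in\mathcal Y$, and write $T_p$ for the tangent space of $\mathcal Y$ at $p$. Modulo $p_0$ and $u$, the space $T_{p_0}$ has dimension at least $n$. After an arbitrarily small perturbation that keeps $\Phi p_0=\Phi u=0$, we may therefore assume that $\Phi T_{p_0}=\mathbb R^n$.

Shrink $\mathcal Y$ about $p_0$, which does not change $S$. Take an arbitrarily small neighbourhood of $\Phi$ in which every $\Psi$ is a submersion on $\mathcal Y$ and has a zero there. Then $Z(\Psi)=\mathcal Y\cap\ker\Psi$ is a manifold of dimension at least two, and $S\cap\ker\Psi$ depends continuously on $\Psi$. It is enough to find one $\Psi$ in this neighbourhood for which $Z(\Psi)$ spans $S\cap\ker\Psi$.

Choose $\Psi$ so that the span of $Z(\Psi)$ has the greatest dimension $e$, and take a basis $p_1,\dots,p_e$ of this span from $Z(\Psi)$. Finitely many lines cannot cover $Z(\Psi)$. It therefore contains a point $q=\sum c_jp_j$ with two nonzero coefficients, say $c_1$ and $c_2$.

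Move the $p_j$ to nearby points $p_j'$ of $\mathcal Y$, with span $M'$. Choose $\Psi'$ near $\Psi$, depending smoothly on these points and vanishing on $M'$. The implicit function theorem gives a smoothly varying point $q'\in Z(\Psi')$ near $q$. By maximality $Z(\Psi')\subset M'$, so $q'=\sum c_j'p_j'$. Differentiation with respect to $p_1'$ and $p_2'$ gives

$$T_{p_j'}\subset T_{q'}+M',\qquad j=1,2. \tag{3.1}$$

At every $p\in Z(\Psi')$, the space $T_p\cap\ker\Psi'$ is tangent to $Z(\Psi')$ and so lies in $M'$. Hence $\dim(T_p+M')=n+e$, and (3.1) becomes

$$T_{p_1'}+M'=T_{p_2'}+M'. \tag{3.2}$$

Now vary $p_2'$ alone, and work modulo the fixed space $T_{p_1}+\operatorname{span}\{p_j:j\ne2\}$. The dimension in (3.2) is constant, so the image of $p_2'$ is either always zero or never zero. In the second case (3.2) says that its derivatives are parallel to it, so that it stays on a fixed line. In both cases an open piece of $\mathcal Y$ lies in a fixed space of dimension $n+e$. By analyticity so does $S$. Thus $e\ge\dim S-n=\dim(S\cap\ker\Psi)$, which proves the lemma.

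THEOREM 1. *Let an $m$-pair formula be hereditary on $\mathcal A$, where $m<n$ and $d_{m+1}\ge m+1$. Let $Y$ have $m$ columns, and let $Y$ and $[Y,w]$ be regular at $K$. Suppose that $H$ agrees with $K$ on $w$ and on the first $m-1$ columns of $Y$, but not on the last. If $i>m$ and $U_i$ has the value $H+C$ at $H$ and the pairs $(KY,Y)$, then*

$$Cu=0\quad\text{whenever}\quad(H-K)u\in R(K,Y). \tag{3.3}$$

*Proof.* The columns of $[Y,w]$ are independent, since $D_{m+1}>D_m$. Let $V$ be a complement, containing $w$, to the span of the first $m-1$ columns of $Y$. In $\mathbb R^n\times V$ consider

$$\mathcal Y=\{((K'-K)x,\,x):\ K'\text{ in the fibre of }Y,\ x\in V\text{ near }w\}.$$

By (2.2) this parametrisation has constant rank $n-m+1+d_{m+1}\ge n+2$. After shrinking, $\mathcal Y$ is thus a connected analytic manifold of that dimension. Its span is $R(K,Y)\times V$.

The map $\Phi(p,x)=p-(H-K)x$ vanishes at $(0,w)\in\mathcal Y$. If $\Phi_\nu\to\Phi$, then for large $\nu$ the kernel of $\Phi_\nu$ is given by $p=(H_\nu-K)x$, where $H_\nu\to H$ and $H_\nu$ agrees with $K$ on the first $m-1$ columns of $Y$. Let $C_\nu$ be the correction made by $U_i$ at $H_\nu$ and the pairs $(KY,Y)$. Then $C_\nu\to C$.

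If $(p,x)\in\mathcal Y\cap\ker\Phi_\nu$, then $H_\nu x=K'x$ for some $K'$ in the fibre. Consider the run for $K'$ that starts from $H_\nu$, takes $x$ as each of its first $i-m$ vectors $y_j$, and then takes the columns of $Y$. Its first $i-1$ steps are null. Since $K'Y=KY$, its $i$th correction is $C_\nu$. By (1.2), $C_\nu$ annihilates $x$ and the first $m-1$ columns of $Y$.

Let $u\in V$ and $(H-K)u\in R(K,Y)$. Applying the lemma to $((H-K)u,u)$ and passing to the limit gives $Cu=0$. Both $H-K$ and $C$ vanish on the first $m-1$ columns of $Y$, the latter by the same run with $K$, $H$ and $w$. This proves the theorem.

Equivalently, every row of $C$ has the form $\lambda^T(H-K)$ with $\lambda\perp R(K,Y)$. For such a $\lambda$, the product $K'^T\lambda$ is the same throughout the fibre. A hereditary formula can therefore act only through products with the *transposed* matrix that are locally determined by the stored pairs.

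COROLLARY. *Suppose that $m<n$ and $d_{m+1}\ge m+1$. In a general run of a hereditary $m$-pair formula put*

$$Y_i=[y_{i-m+1},\dots,y_i],\qquad R_i=R(K,Y_i),\qquad m<i\le n.$$

*Then no $R_i$ is the whole of $\mathbb R^n$, and $\dim(R_{m+1}\cap\dots\cap R_n)\le m$.*

*Proof.* Theorem 1 applies at each step $i>m$ with $w=y_1$. The correction is nonzero, which gives the first assertion.

Let $L$ be the intersection, and put $X_i=\{u:(H_i-K)u\in L\}$. Then $\dim X_{m+1}\ge\dim L$. For $i>m$, (3.3) shows that $H_{i+1}$ and $H_i$ agree on $X_i$. Hence $X_i\subset X_{i+1}$, and $y_i\notin X_i$ because the step is not null. But $y_i\in X_{i+1}$ by (1.2). Thus $n\ge\dim X_{n+1}\ge\dim L+n-m$, as required.

**4. Classes of Linear Systems.** We now show that, once pairs begin to be forgotten, the numbers $d_k$ must fall at every step until they are no greater than $m$.

THEOREM 2. *If the class $\mathcal A$ admits an $m$-pair formula, then*

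$$d_{k+1}\le\max(d_k-1,\,m),\qquad m\le k<n, \tag{4.1}$$

*and consequently $\dim\mathcal A\le N(n,m)$.*

*Proof.* If (4.1) fails, (2.3) gives

$$d_k=d_{k+1}\ge m+1 \tag{4.2}$$

for some $k\ge m$. In particular $d_{m+1}\ge m+1$. Take a general run and its extended list $y_1,\dots,y_{2n}$. For a set $J$ of at most $n$ indices, let $F(J)$ and $R(J)$ be the fibre and the space (2.4) of the corresponding vectors.

Let $J\subset J'$ have $k-1$ and $k$ elements respectively, and let $l\notin J'$. On $F(J)$ the map $K'\mapsto K'y_l$ has constant rank $d_k$, so its image is locally a manifold of that dimension. On the smaller fibre $F(J')$ its rank is $d_{k+1}=d_k$. The two images therefore coincide near $Ky_l$, and

$$(K'-K)y_l\in R(J')$$

for every $K'\in F(J)$ near $K$. The vectors $y_l$ with $l\notin J'$ span $\mathbb R^n$. It follows that $R(J)\subset R(J')$, and so the two spaces are equal.

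Any set of $k$ indices can be changed into any other by alternately removing and adding an index. Hence $R(J')$ is one space $L$ for all such sets, and $\dim L\ge d_{k+1}\ge m+1$ by (2.2). Every set of $m$ indices lies in a set of $k$, so $L\subset R_i$ for all $i>m$. This contradicts the corollary to Theorem 1 and establishes (4.1).

Thus $d_k\le n$ for $k\le m$, and $d_k\le n-k+m$ for $m<k\le n$. Summation gives (1.4) and proves the theorem.

COROLLARY. *No class of dimension greater than that of the symmetric matrices admits a one-pair formula. More generally, a class of dimension at least $\alpha n^2$, where $\alpha\le1$, can admit an $m$-pair formula only if $m\ge\bigl(1-\sqrt{2(1-\alpha)}\bigr)n$.*

For each fixed $\alpha>1/2$, then, a fixed proportion of the whole history must be kept.

**5. Classes of Nearly Greatest Dimension.** Symmetry of $A$ means that the alternating form $s^Ty'-y^Ts'$ vanishes on its graph. We show that a structure of this kind underlies every class near the bound.

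THEOREM 3. *Let $m\le n-2$, let $\mathcal A$ admit an $m$-pair formula, and suppose that*

$$\dim\mathcal A>N(n,m)-(n-m-1). \tag{5.1}$$

*Then a nonzero alternating $(m+1)$-linear form $\Omega$ on $\mathbb R^{2n}$ vanishes on the graph of every $A\in\mathcal A$. In an open dense set of complete runs, every step $i>m$ is given by*

$$H_{i+1}=H_i+(s_i-H_iy_i)z_i^T,\qquad
z_i^Tu=\frac{\Omega(v_{i-m+1},\dots,v_i,(H_iu,u))}{\Omega(v_{i-m+1},\dots,v_i,(H_iy_i,y_i))}. \tag{5.2}$$

*Proof.* (a) *The spaces $R$ are moving hyperplanes.* If $d_{m+1}\le n-2$, then (4.1) gives $d_k\le n-k+m-1$ for $m<k<n$, and $d_n\le m$. This contradicts (5.1). Hence $d_{m+1}\ge n-1>m$, and (4.1) yields

$$d_1=\dots=d_m=n,\qquad d_{m+1}=n-1. \tag{5.3}$$

By (2.2) and the corollary to Theorem 1, each $R_i$ in a general run is therefore a hyperplane, equal to the space (2.2) with $Y=Y_i$ and $w=y_1$.

Fix a general run, with matrix $K_0$. Let $\mathcal G$ be the open set of $n\times m$ matrices whose column space lies in a small neighbourhood of that of $Y_{m+1}$. General runs form an open set. Hence, for $K$ near $K_0$ and $Y\in\mathcal G$, the matrix $Y$ is regular and $R(K,Y)$ is a hyperplane. By (2.2) this hyperplane depends analytically on $(K,Y)$.

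Suppose that $R(K_0,Y)$ were a fixed hyperplane $\lambda^\perp$ for all $Y$ in an open set. The map $E\mapsto(EY,\lambda^TE)$ on $T_{K_0}$ would have rank at most $mn$ on that set, and hence for every $Y$, since its minors are polynomials in $Y$. For regular $Y$, the equation $EY=0$ would then imply $\lambda^TE=0$. Every $R_i$ would equal $\lambda^\perp$, contrary to the same corollary, since $n-1>m$.

The derivative of $R(K_0,Y)$ with respect to $Y$ is thus nonzero on a dense subset of $\mathcal G$. Where it is nonzero, a generic change of basis in the column space makes the derivative with respect to each separate column nonzero. The matrices with this last property form an open dense subset $\mathcal G_0$ of $\mathcal G$.

(b) *A hypersurface with flat sections.* The lists $x_1,\dots,x_{m+1}$ of which every $m$ members form a matrix in $\mathcal G$ make up an open set. It is not empty, as is seen by adjoining to the columns of $Y_{m+1}$ their sum. We may therefore choose such a list that is regular at $K_0$ and of which every $m$ members form a matrix in $\mathcal G_0$.

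By (5.3), near this list and $K_0$ the map

$$(K,x_1,\dots,x_{m+1})\mapsto(w_1,\dots,w_{m+1}),\qquad w_j=(Kx_j,x_j),$$

has constant rank $2n(m+1)-1$. Its local image is a connected analytic hypersurface $Z$. The projection of $Z$ that omits any one $w_j$ is a submersion, since $D_m=mn$.

When all the vectors except $w_j$ are fixed, $w_j$ moves in an open piece of the hyperplane

$$\{(s,y):s-Ky\in R(K,X^{(j)})\}, \tag{5.4}$$

where $X^{(j)}$ is the list with $x_j$ omitted. For each $j$, therefore, $Z$ has a local equation

$$\theta_j^Tw_j=0, \tag{5.5}$$

in which $\theta_j$ is an analytic function of the other $m$ vectors, normalised so that one fixed component is unity.

(c) *The function $\theta_{m+1}$ is rational.* Fix $j\le m$, and hold fixed all the vectors except $w_j$ and $w_{m+1}$. The two corresponding equations (5.5) have nonzero, proportional gradients on $Z$. Comparing their gradients in $w_{m+1}$, we find that $\theta_{m+1}(w_j)$ is a nonzero multiple of

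$$\bigl(\partial\theta_j/\partial w_{m+1}\bigr)^Tw_j.$$

For fixed $w_{m+1}$ this is linear in $w_j$. On the corresponding section of $Z$, each component $g$ of $\theta_{m+1}$ is thus a ratio of linear functions of $w_j$. Its derivatives in any direction $u\perp\theta_j$ satisfy

$$2(\partial_ug)(\partial_u^3g)-3(\partial_u^2g)^2=0. \tag{5.6}$$

Now keep $K$ and $x_1,\dots,x_m$ fixed and vary $x_{m+1}$. The left side of (5.6) is a polynomial in $u$ which does not change. But the hyperplane (5.4) on which it vanishes takes infinitely many positions, by the choice of $\mathcal G_0$ and continuity. Hence (5.6) holds for every $u$.

Equation (5.6) says that the Schwarzian derivative vanishes. So $g$ is constant or linear fractional in each of its scalar variables separately. Such an analytic function is rational. Indeed, if it depends on a variable $t$, invariance of the cross-ratio expresses it rationally through $t$ and its values at three fixed values of $t$. These values are rational in the remaining variables by induction.

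(d) *The form.* Clearing denominators in (5.5) with $j=m+1$ gives a nonzero polynomial that vanishes on $Z$ and is linear in $w_{m+1}$. Since $Z$ is a connected analytic hypersurface, the polynomials vanishing on it form a prime ideal of height one. They are therefore the multiples of one irreducible polynomial $\Omega$. This polynomial must involve $w_{m+1}$, because the other vectors fill an open set. It is consequently linear in $w_{m+1}$.

By analytic continuation in $(K,x_1,\dots,x_{m+1})$, $\Omega$ vanishes whenever its arguments lie in the graph of one member of $\mathcal A$. Any permutation of its arguments thus gives a polynomial of the same degree that vanishes on $Z$, and hence a constant multiple of $\Omega$. So $\Omega$ is multilinear. Moreover $\Omega(w_1,\dots,w_m,w_m)$ vanishes on an open set, and hence identically. So $\Omega$ is alternating.

By (5.3), the pairs $v_{i-m+1},\dots,v_i$ fill an open set as a general run is varied. In an open dense set of complete runs, therefore, the functional $\Omega(v_{i-m+1},\dots,v_i,\cdot)$ is nonzero for $m\le i\le n$. It vanishes on the graph of every member of the fibre, and so has the form

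$$(s,y)\mapsto\lambda_i^T(s-Ky),\qquad\lambda_i\ne0, \tag{5.7}$$

with $R_i=\lambda_i^\perp$ for $i>m$. By Theorem 1, every row of the correction is a multiple of $\lambda_i^T(H_i-K)$. The correction takes $y_i$ to $s_i-H_iy_i\ne0$, which gives (5.2) and proves the theorem.

When $m=1$ we may write

$$\Omega(v,v')=s^TPs'+s^TQy'-y^TQ^Ts'+y^TWy',$$

where $P$ and $W$ are skew-symmetric. The condition on $A$ is then

$$P+QA-A^TQ^T+A^TWA=0. \tag{5.8}$$

THEOREM 4. *Let $n\ge3$, and let a class of dimension greater than $n(n-1)/2+2$ admit a one-pair formula. Then all its members satisfy one equation (5.8), in which $\Omega$ has rank at least $2n-2$. If all the $U_i$ are the same rational function, then $\Omega$ has rank $2n$ and this function is (5.2).*

*Proof.* Theorem 3 supplies $\Omega$. Take a run as at the end of its proof, and put $E_i=H_i-K$. For $i\ge2$, equations (5.2) and (5.7) give

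$$E_{i+1}=E_i-\frac{E_iy_i\lambda_i^TE_i}{\lambda_i^TE_iy_i}. \tag{5.9}$$

Thus $\lambda_i^TE_i\ne0$, while $\lambda_i^TE_j=0$ for $j>i$. It follows that $\lambda_2,\dots,\lambda_n$ are independent.

The kernel of $\Omega$ therefore meets the graph $\Lambda$ of $A$ in a space of dimension $t\le1$. The $\Omega$-orthogonal complement of $\Lambda$ has dimension $n+t$ and contains $\Lambda+\ker\Omega$. Hence

$$\dim\ker\Omega\le2t\le2. \tag{5.10}$$

Suppose now that the formula is one rational function. The pairs $(v,v')$ near $(v_2,v_1)$ with $\Omega(v,v')=0$ form a manifold of dimension $4n-1$. By (5.3), each of them lies in the graph of some member of $\mathcal A$ near $A$.

The functional $u\mapsto\Omega(v_2,(H_2u,u))$ is nonzero and vanishes at $y_1$. For every $(H,v)$ near $(H_2,v_2)$ there is consequently a vector $w$ near $y_1$ with $\Omega(v,(Hw,w))=0$. Both $v$ and $(Hw,w)$ then lie in the graph of a nearby member of $\mathcal A$, and Theorem 1 shows that the formula equals (5.2) at $(H,v)$.

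The two rational functions agree on an open set, and so are identical. After a small change of $H_1$ we have $\lambda_1^TE_1y_1\ne0$, and (5.9) holds for $i=1$ as well. Then $\lambda_1,\dots,\lambda_n$ are independent and $t=0$ in (5.10). This proves the theorem.

For $m=1$, formula (5.2) has a description that needs no coordinates. Of the pairs $(H_iu,u)$ it retains those that are $\Omega$-orthogonal to $v_i$, and it adjoins $v_i$. This is the operation that appears in the axioms for polar spaces [14], although no such axioms have been assumed here.

All alternating forms of rank $2n$ are equivalent to $s^Ty'-y^Ts'$. For this form, (5.8) is symmetry and (5.2) is (1.3). In the rational case of Theorem 4, therefore, the class and the formula are Broyden's after a linear change of $(s,y)$. The Hamiltonian and the symplectic matrices are instances.

**6. Algorithms for Unsymmetric Matrices.** We now show that the bound of Theorem 2 and the threshold of Theorem 4 are sharp. Each algorithm below makes the correction $(s_i-H_iy_i)z_i^T$.

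For $i\le m$ all the pairs are still available. We then take $z_i=q_i/q_i^Tq_i$, where $q_i$ is the component of $y_i$ orthogonal to $y_1,\dots,y_{i-1}$, as in the projected updates of [1], [10]. For $i>m$ we compute from the stored pairs two vectors $a_i$ and $\lambda_i$ such that

$$\lambda_i=A^Ta_i, \tag{6.1}$$

and take

$$z_i=\frac{H_i^T\lambda_i-a_i}{\lambda_i^TH_iy_i-a_i^Ty_i}. \tag{6.2}$$

This is the two-sided rank-one correction of Griewank and Walther [11], who obtain the transposed product by automatic differentiation. Its effect on the error is Wedderburn's rank reduction [5]. Here the product is inferred from the stored pairs instead.

Let $S$ and $Y$ now denote the matrices of the $m-1$ stored vectors $s_j$ and $y_j$ preceding the current pair. Each formula is defined wherever its denominators are nonzero and its linear systems are nonsingular.

*Algorithm A.* The leading principal submatrix of $A$ of order $n-m+1$ is symmetric. Choose $c$ so that the last $m-1$ components of $a_i=s_i-Sc$ vanish. Give $\lambda_i$ the same first $n-m+1$ components as $y_i-Yc$, and determine the others from $S^T\lambda_i=Y^Ta_i$.

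*Algorithm B.* The number $m$ is odd and $A-A^T$ has rank $m-1$, its range being unknown. Solve

$$(S^TY-Y^TS)c=S^Ty_i-Y^Ts_i, \tag{6.3}$$

and put $a_i=s_i-Sc$ and $\lambda_i=y_i-Yc$. (Krylov recurrences for matrices with a skew part of low rank are given in [2].)

*Algorithm C.* Here $m=1$. The leading principal submatrix of $A$ of order $n-1$ is $\sigma I+G$, where the scalar $\sigma$ and the skew-symmetric matrix $G$ are unknown. The first $n-1$ entries of the last column vanish, and the last row is arbitrary. Let $\bar s$ and $\bar y$ be $s_i$ and $y_i$ with their last components replaced by zero, and put

$$a_i=\bar s,\qquad\lambda_i=2\,\frac{\bar s^T\bar y}{\bar s^T\bar s}\,\bar s-\bar y.$$

In each case the class is any connected component of the nonsingular matrices described. When $m=1$, formula (6.2) for Algorithms A and B reduces to (1.3).

THEOREM 5. *Each algorithm is hereditary on its class. For every matrix in the class, almost every choice of $H_1$ and of $n$ steps gives a complete run. The classes of Algorithms A and B have dimension $N(n,m)$, so the bound of Theorem 2 is attained for every $1\le m\le n$.*

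*Proof.* We first verify (6.1). In Algorithm A, symmetry of the leading submatrix shows that $A^Ta_i$ and $Aa_i=y_i-Yc$ have the same first $n-m+1$ components. Also $S^TA^Ta_i=Y^Ta_i$. These are the equations that determine $\lambda_i$.

In Algorithm B, the matrix in (6.3) is $S^T(A-A^T)S$. When it is nonsingular, the columns of $(A-A^T)S$ span the range of $A-A^T$. Some $c$ therefore satisfies $(A-A^T)(s_i-Sc)=0$, and it must be the solution of (6.3). Hence $A^Ta_i=Aa_i=\lambda_i$.

In Algorithm C we have $\bar s^T\bar y=\sigma\bar s^T\bar s$ and $A^T\bar s=2\sigma\bar s-\bar y$, as required.

By (6.1) the numerator in (6.2) is $E_i^T\lambda_i$, where $E_i=H_i-K$. Thus $z_i^Tu=0$ whenever $E_iu=0$. For $i\le m$, the vector $z_i$ is orthogonal to the earlier $y_j$ by construction. Since always $z_i^Ty_i=1$, equation (1.2) follows by induction.

For generic independent steps the vectors $a_{m+1},\dots,a_n$ are defined and independent. In Algorithms A and B this holds because $a_i$ is $s_i$ plus a combination of earlier steps. In Algorithm C they are $n-1$ generic vectors of a space of dimension $n-1$. By (6.1) the $\lambda_i$ are independent too.

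The first $m$ steps are not null if $E_1q_i\ne0$ for $i\le m$. They give $E_{m+1}=E_1(I-\Pi)$, where $\Pi$ projects orthogonally onto the span of $y_1,\dots,y_m$. The action of $E_1$ on the orthogonal complement is still free, and we choose it so that

$$\lambda_i^TE_{m+1}y_j=\delta_{ij},\qquad m<i,j\le n.$$

By induction on (5.9), each later step has denominator unity, makes $E_{i+1}y_i$ zero, and leaves every other product $E_iy_j$ unchanged. This run is complete. Completeness is expressed by the nonvanishing of rational functions of $H_1$ and the steps, so it holds almost everywhere.

Finally, the first two classes are each defined locally by the vanishing of a freely varying skew-symmetric matrix of order $n-m+1$. For Algorithm A this is a principal submatrix of $A-A^T$, and for Algorithm B it is a Schur complement in $A-A^T$. Their codimension is thus $(n-m)(n-m+1)/2$, which proves the theorem.

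THEOREM 6. *For $n\ge4$, the class of Algorithm C has dimension $n(n-1)/2+2$ and satisfies no nontrivial equation (5.8). The threshold in the first assertion of Theorem 4 therefore cannot be lowered.*

*Proof.* The dimension is $1+(n-1)(n-2)/2+n$, which is the stated number. The class is open in a linear space of matrices containing $I$. If (5.8) holds, its homogeneous parts vanish separately on that space. Hence $P=W=0$, the matrix $Q$ is symmetric, and $QA$ is symmetric for every $A$ in the space.

Let $e_n$ be the last coordinate vector. Taking $A=e_nu^T$ with $u$ arbitrary gives $Qe_n=0$. The leading submatrix $Q'$ of order $n-1$ then satisfies $Q'G+GQ'=0$ for every skew-symmetric $G$, so that any two of its eigenvalues have sum zero. There are at least three of them. Thus $Q'=0$, proving the theorem.

These results concern heredity for arbitrary steps and starting matrices, which is the property that (1.3) possesses. They do not cover formulae that are hereditary only for special $H_1$, or only with line searches, such as Algorithm 2 of [3]. Nor do they cover termination without heredity, as in [9]. For $m>1$ we have not determined which alternating forms can occur in Theorem 3. Algorithms A, B and C have denominators that may vanish, as (1.3) does, and they have not been tested numerically.
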